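# A Short Proof of a 1.725-Approximation for Fault-Tolerant Facility Location

Claude

*Autonomous unpublished manuscript*

**Abstract**

In metric fault-tolerant facility location, every client $j$ must be served by $r_j$ distinct open facilities. Swamy and Shmoys showed how to round the natural linear program within a factor of 2.076, and Byrka, Srinivasan and Swamy lowered the factor to 1.725 with a randomized algorithm. We give a short, self-contained proof that a deterministic algorithm achieves 1.725 for arbitrary requirements. The algorithm applies pipage rounding, guided by one explicit potential, to minimal sets of fractional weight at least 1. The proof needs no duality, no stored family of clusters and no correlation inequalities. A separate short argument shows that the better of two runs is a 1.68-approximation.

## 1 Introduction

Facility location asks where to provide a service when opening a site costs money and clients pay for their distance to it. If sites can fail, one connection per client is not enough, and it is natural to let each client ask for several.

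This leads to the metric *fault-tolerant facility location* (FTFL) problem. The input has facilities $\mathcal F$ with opening costs $f_i\ge 0$, clients $\mathcal D$ with integer requirements $1\le r_j\le|\mathcal F|$, and a metric $c$ on $\mathcal F\cup\mathcal D$. All numbers are rational. A solution opens a set $S\subseteq\mathcal F$ and connects each client $j$ to $r_j$ distinct members of $S$. It pays $\sum_{i\in S}f_i$ plus the lengths of all connections. We write $OPT$ for the value of the relaxation

$$
\min\ \sum_i f_iy_i+\sum_{i,j}c_{ij}x_{ij}\qquad\text{s.t.}\qquad \sum_i x_{ij}\ge r_j\quad\forall j,\qquad 0\le x_{ij}\le y_i\le 1\quad\forall i,j. \tag{LP}
$$

The main theorem of Swamy and Shmoys [13, Theorem 5.8] gives a solution of cost at most $2.0753\cdot OPT$ in polynomial time. Our main result is a simpler proof of this theorem, with a deterministic algorithm and the constant 1.725 (Theorem 4.4). The proof occupies Sections 2–4, and the only result it takes from the literature is that linear programs can be solved in polynomial time. Section 5, which that proof does not need, lowers the constant to 1.68. To our knowledge, the best earlier ratio for arbitrary requirements was 1.7245 [2].

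**Related Work.** Jain and Vazirani [8] introduced FTFL and obtained a ratio logarithmic in the largest requirement. Guha, Meyerson and Munagala [6] gave the first constant, 2.408. Swamy and Shmoys [13] reached 2.076 using complementary slackness, disjoint clusters, an allotment of facilities to the copies of each client, and two rounds of pipage rounding. Their paper also treats uniform requirements and fault-tolerant $k$-median, which we do not revisit.

The closest work, and the simplest earlier proof of the theorem that we know, is that of Byrka, Srinivasan and Swamy [2]. They build a laminar family of clusters and use it to guide randomized dependent rounding. Dabas, Khuller and Maiti [3] recently gave a direct, derandomized treatment of that approach for $r_j=1$, where facilities may be split and disjoint clusters suffice. For $r_j=1$ the hardness threshold of about 1.463 [5] has also been attained, by other methods (see [7] and the references there).

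**Our Techniques.** We owe several ingredients to [2]: scaling and capping the LP solution, ordering clients by radius, choosing inclusion-minimal sets, and guaranteeing $r_j$ open facilities within three times the radius. The exponential estimate for unmet demand and the constant 1.725 are also theirs. Pipage rounding is due to Ageev and Sviridenko [1], and was applied to facility location in [12, 13]. The radii go back to filtering [10, 11]. Writing distances as integrals over balls is standard; see [4] for a recent use.

Three changes shorten the proof.

- **Each minimal set is rounded at once and then forgotten.** A single counting invariant replaces the laminar family of [2] and the two collections of sets maintained there for each client.
- **The potential is built from explicit products.** Bernoulli's inequality and the sign of one quadratic coefficient replace the dependent-rounding results of [2, Theorems 1–3].
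- **The residual requirement depends on the radius.** This lets us compare with the LP one ball at a time. The special, close and distant facilities of [2] are no longer needed, nor is the lemma that selects a client's connections [2, Lemma 2].

## 2 The algorithm: an overview

Fix an optimal solution $(x,y)$ of (LP). Write $a^+=\max(a,0)$, $y(A)=\sum_{i\in A}y_i$, and $B_j(t)=\{i\in\mathcal F: c_{ij}\le t\}$. The fractional service cost of client $j$ satisfies

$$
\sum_i c_{ij}x_{ij}=\int_0^\infty\sum_{i\notin B_j(t)}x_{ij}\,dt\ \ge\ \int_0^\infty\big(r_j-y(B_j(t))\big)^+dt. \tag{1}
$$

If $|S|\ge r_j$, then connecting $j$ to its $r_j$ nearest facilities in $S$ costs exactly

$$
\int_0^\infty\big(r_j-|S\cap B_j(t)|\big)^+dt, \tag{2}
$$

because the integrand counts the connections longer than $t$.

Our task is therefore to keep the shortage of open facilities in each ball small. We scale $y$ up and let $R_j$ be the radius at which $j$ sees weight $r_j$. The order of rounding will leave no shortage from radius $3R_j$ onward. A potential, which never increases, will pay for the shortage at smaller radii.

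## 3 Algorithm details

Let $\gamma>1$ be a rational parameter. The algorithm maintains a vector $z\in[0,1]^{\mathcal F}$. We call facility $i$ *open* if $z_i=1$ and *fractional* if $0<z_i<1$. The *weight* of a set $X$ is $z(X)$.

**Phase 1.** Set $\bar y_i=\min(1,\gamma y_i)$, start from $z=\bar y$, and let $L=\{i:\bar y_i=1\}$. For each client $j$ define a radius and a *residual requirement* by

$$
R_j=\min\{t\ge0:\ \bar y(B_j(t))\ge r_j\},\qquad \rho_j(t)=\big(r_j-|B_j(t)\cap L|\big)^+ .
$$

The radius exists since $\bar y(\mathcal F)\ge y(\mathcal F)\ge r_j$. None of $L$, $R_j$ and $\rho_j$ is ever updated. The potential is

$$
\Phi(z)=\sum_i f_iz_i+\sum_j\Phi_j(z),\qquad 
\Phi_j(z)=\int_0^{3R_j}\rho_j(t)\prod_{i\in B_j(t)\setminus L}\Big(1-\frac{z_i}{\rho_j(t)}\Big)\,dt .
$$

Here and below, an expression multiplied by $\rho_j(t)$ is read as 0 when $\rho_j(t)=0$.

**Pipage Rounding.** Let $a,b$ be two fractional facilities, and consider replacing $(z_a,z_b)$ by $(z_a+\epsilon,z_b-\epsilon)$. A product in $\Phi$ that contains both variables is quadratic in $\epsilon$. Its coefficient of $\epsilon^2$ is $-1/\rho_j(t)^2$ times its other factors, and these are nonnegative because $\rho_j(t)\ge1$. All other terms are affine in $\epsilon$.

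Hence $\Phi$ is concave in $\epsilon$. We can therefore move to an endpoint of the interval on which $z_a+\epsilon,\,z_b-\epsilon\in[0,1]$ without increasing $\Phi$. This makes $z_a$ or $z_b$ integral. To *round a set* $X$ means to repeat this move on pairs in $X$ until at most one facility of $X$ is fractional. Doing so preserves $z(X)$.

**Phase 2.** Take the clients in nondecreasing order of $R_j$. In the turn of client $j$, repeat the following step while the fractional facilities in $B_j(R_j)$ have total weight at least 1.

> Choose an inclusion-minimal set $X$ of fractional facilities in $B_j(R_j)$ with $z(X)\ge1$, and round $X$.

**Phase 3.** One at a time, set each remaining fractional $z_i$ to 0 or 1 without increasing $\Phi$. This is possible since $\Phi$ is affine in each variable. Let $S$ be the set of open facilities, and connect each client $j$ to its $r_j$ nearest facilities in $S$.

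Only fractional coordinates ever change, so an open facility stays open. Every step of Phase 2 opens a new facility, since afterwards $X$ has weight at least 1 and at most one fractional member. Thus there are at most $|\mathcal F|$ steps. A minimal set can be found by deleting facilities one by one. Each integrand is a step function with at most $|\mathcal F|+1$ pieces, and a common denominator of $\bar y$ remains one for $z$. So the algorithm runs in polynomial time.

## 4 Analysis

Lemma 4.1 shows that every client has enough open facilities nearby, which also gives feasibility. Lemma 4.2 bounds the cost by the initial potential, and Lemma 4.3 estimates that potential. All three hold for every $\gamma>1$. We choose $\gamma$ in Theorem 4.4.

**Lemma 4.1** *For every client $k$, we have $|S\cap B_k(3R_k)|\ge r_k$.*

**Proof :** Put $B=B_k(R_k)$. At any moment, let $n$ be the number of open facilities in $B_k(3R_k)$, and let $w$ be the weight of the fractional facilities in $B$. Initially $n+w\ge\bar y(B)\ge r_k$.

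We claim that no step up to the end of $k$'s turn decreases $n+w$. Such a step rounds a set $X\subseteq B_j(R_j)$ with $R_j\le R_k$. If $X$ misses $B$, then $w$ is unchanged and $n$ does not fall. If $X$ meets $B$, then all of $X$ lies within distance $R_k+2R_j\le3R_k$ of $k$, and there are two cases.

- If $X\subseteq B$, then $X$ contributes $z(X)$ to $n+w$ both before and after the step.
- Otherwise $X\cap B$ is a proper subset of $X$, so its weight before the step is less than 1, by minimality. Thus $w$ falls by less than 1, while $n$ rises by at least 1.

This proves the claim. When $k$'s turn ends we have $w<1$, so the integer $n$ is at least $r_k$. ■

**Lemma 4.2** *The solution returned costs at most $\Phi(\bar y)$.*

**Proof :** The final $z$ is the indicator vector of $S$, and $\Phi(z)\le\Phi(\bar y)$. So it suffices to bound the service cost (2) by $\Phi_j(z)$. By Lemma 4.1, the integrand of (2) vanishes for $t\ge3R_j$. For smaller $t$, put $\rho=\rho_j(t)$ and $m=|(S\cap B_j(t))\setminus L|$. Since $L\subseteq S$, the integrand equals $(\rho-m)^+$. By Bernoulli's inequality this is at most $\rho(1-1/\rho)^m$, which is the integrand of $\Phi_j(z)$. ■

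When $\rho_j(t)>0$, let $u_j(t)=y(B_j(t)\setminus L)/\rho_j(t)$. Since $y_i\le1$ for $i\in L$, we have

$$
\rho_j(t)\big(1-u_j(t)\big)^+\ \le\ \big(r_j-y(B_j(t))\big)^+ . \tag{3}
$$

Define

$$
g_\gamma(u)=\begin{cases}e^{-\gamma u}+2e^{-\gamma}&\text{if }0\le u<1/\gamma,\\[2pt] (e^{-\gamma u}-e^{-\gamma})^+&\text{if }u\ge1/\gamma.\end{cases}
$$

**Lemma 4.3** *For every client $j$, we have $\Phi_j(\bar y)\le\int_0^\infty\rho_j(t)\,g_\gamma(u_j(t))\,dt$.*

**Proof :** We drop the index $j$ and the argument $t$. Outside $L$ we have $\bar y_i=\gamma y_i$, so $1-s\le e^{-s}$ bounds the product in $\Phi_j(\bar y)$ by $e^{-\gamma u}$. Also $\rho$ is nonincreasing in $t$, so $\int_0^{3R}\rho\,dt\le3\int_0^R\rho\,dt$. Therefore

$$
\Phi_j(\bar y)\ \le\ \int_0^{3R}\rho\,e^{-\gamma u}\,dt\ \le\ \int_0^\infty\rho\,(e^{-\gamma u}-e^{-\gamma})^+\,dt+3e^{-\gamma}\int_0^R\rho\,dt .
$$

When $\rho>0$ we have $\bar y(B_j(t))=r_j-\rho+\gamma u\rho$, so $t<R$ holds exactly when $u<1/\gamma$. The right side thus equals $\int_0^\infty\rho\,g_\gamma(u)\,dt$. ■

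**Theorem 4.4** *With $\gamma=1.725$, the algorithm finds, in deterministic polynomial time, a solution of cost at most $1.725\cdot OPT$ for every instance of metric FTFL.*

**Proof :** Since $e^{-1}<0.368$ and $e^{-1.725}<0.1782$, we have $1+e^{-1}+2e^{-\gamma}\le\gamma$. We claim that $g_\gamma(u)\le\gamma(1-u)^+$ for all $u\ge 0$. For $u\ge1/\gamma$ this holds because $e^{-s}$ is decreasing and 1-Lipschitz on $s\ge0$. For $u<1/\gamma$ it holds because $s+e^{-s}$ is increasing on $s\ge 0$, so that

$$
\gamma u+g_\gamma(u)\ \le\ 1+e^{-1}+2e^{-\gamma}\ \le\ \gamma .
$$

Lemma 4.3, (3) and (1) now give $\Phi_j(\bar y)\le\gamma\sum_ic_{ij}x_{ij}$. As $\bar y\le\gamma y$, we get $\Phi(\bar y)\le\gamma\cdot OPT$, and Lemma 4.2 finishes the proof. ■

## 5 A 1.68-approximation algorithm

Averaging over the scaling factor is a familiar way to improve a ratio when $r_j=1$ [11, 12, 9]. The obstacle here is that $L$ depends on $\gamma$, and so do $\rho_j$ and $u_j$. The next lemma removes this dependence. Note that $g_\gamma$ is nonnegative and nonincreasing, and that it is convex on each of $[0,1/\gamma)$ and $[1/\gamma,\infty)$.

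**Lemma 5.1** *For each $j$ and $t$ there are $v_1,\dots,v_{r_j}\in[0,1]$, independent of $\gamma$, such that*

$$
\sum_k(1-v_k)=\big(r_j-y(B_j(t))\big)^+\qquad\text{and}\qquad \rho_j(t)\,g_\gamma(u_j(t))\le\sum_kg_\gamma(v_k)\quad\text{for all }\gamma>1 .
$$

**Proof :** Write $r,B,\rho,u$ for $r_j,B_j(t),\rho_j(t),u_j(t)$. If $y(B)\ge r$, then (3) gives $\rho\,g_\gamma(u)=0$, and we take every $v_k=1$.

Otherwise, list the values of $y$ on $B$ as $y_1\ge y_2\ge\cdots$, padded with zeros. For $0\le\ell<r$ let $a_\ell=\frac1{r-\ell}\sum_{i>\ell}y_i$. Let $m$ be the least index with $y_{m+1}\le a_m$; the index $r-1$ has this property. Set $v_k=y_k$ for $k\le m$ and $v_k=a_m$ for $m<k\le r$. Then $\sum_kv_k=y(B)$.

If $m=0$, then $a_m<1$. If $m>0$, then $y_m>a_{m-1}$, and $a_{m-1}$ is a weighted average of $y_m$ and $a_m$, so $a_m<y_m$. In both cases $1\ge v_1\ge\dots\ge v_r\ge0$.

Now fix $\gamma$ and let $\ell=|B\cap L|$. If $\ell\ge r$, then $\rho=0$ and we are done. Otherwise $\rho=r-\ell$ and $u=a_\ell$.

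- If $\ell\ge m$, then $y_{m+1},\dots,y_\ell\le a_m$, so $u\ge a_m$. Hence $\rho\,g_\gamma(u)\le(r-m)\,g_\gamma(a_m)=\sum_{k>m}g_\gamma(v_k)$.
- If $\ell<m$, then $v_{\ell+1}=y_{\ell+1}<1/\gamma$. So $v_{\ell+1},\dots,v_r$ lie in $[0,1/\gamma)$, and their mean is $u$. Convexity gives $\rho\,g_\gamma(u)\le\sum_{k>\ell}g_\gamma(v_k)$. ■

**Theorem 5.2** *For any instance of metric FTFL, run the algorithm on the same optimal LP solution with $\gamma=1.41$ and with $\gamma=1.95$. The cheaper output costs at most $1.68\cdot OPT$.*

**Proof :** Put $p=1.41$, $q=1.95$ and $G=g_p+g_q$. We claim that $G(v)\le3.36(1-v)$ on $[0,1]$. The function $G$ is convex on each of $[0,1/q)$, $[1/q,1/p)$ and $[1/p,1]$, and it jumps downward at the two breakpoints. So it suffices to check the two endpoints and the two left limits.

| $v$ | $G(v)$ | $3.36(1-v)$ |
|---|---|---|
| $0$ | $2+2e^{-p}+2e^{-q}<2.78$ | $3.36$ |
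| $\uparrow 1/q$ | $e^{-p/q}+2e^{-p}+e^{-1}+2e^{-q}<1.627$ | $>1.636$ |
| $\uparrow 1/p$ | $e^{-1}+2e^{-p}+e^{-q/p}-e^{-q}<0.966$ | $>0.977$ |
| $1$ | $0$ | $0$ |

By Lemmas 4.3 and 5.1, the claim and (1), the initial values of $\Phi_j$ in the two runs sum to at most $3.36\sum_ic_{ij}x_{ij}$. The initial facility terms sum to at most $(p+q)\sum_if_iy_i=3.36\sum_if_iy_i$. By Lemma 4.2, the two outputs together cost at most $3.36\cdot OPT$. ■
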